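# Interiority and the Ramsey–Euler Equation under Nonconvex Technology: Exact Conditions on the Shock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-sector stochastic optimal growth with bounded utility, positive marginal product and a multiplicative i.i.d. shock. Technology need not be convex. We find all shock distributions under which every such economy has interior optimal policies satisfying the Ramsey–Euler equation. They are those with no atom, except possibly at the top of the support, and with a density that is $O(1/z)$ near zero. Under any other distribution, some economy optimally consumes nothing at a positive income, despite the Inada condition on utility. We also construct economies with smooth technology and a smooth shock density, arbitrarily close in total variation to a lognormal, whose optimal policies are interior yet violate the Ramsey–Euler equation at every positive income.

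*Journal of Economic Literature Classifications* C61, O41

*Key words:* Optimal growth, nonconvexities, Euler equation, interiority

## 1 Introduction

In the convex growth model of Brock and Mirman (1972), infinite marginal utility at zero keeps consumption positive, and optimal behavior obeys the Ramsey–Euler equation. Much computation and estimation starts from this equation (e.g., Hansen and Singleton, 1982). Under convexity its validity depends very little on the shock (Mirman and Zilcha, 1975; Kamihigashi, 2007).

Without convexity the known results do restrict the shock. Dechert and Nishimura (1983) treated the deterministic model. Majumdar, Mitra and Nyarko (1989) treated shocks with compact support in $(0,\infty)$, assuming that small stocks are certain to grow. Nishimura, Rudnicki and Stachurski (2006), henceforth NRS, admitted unbounded shocks by developing a smoothing idea of Blume, Easley and O'Hara (1982). They proved interiority and the Ramsey–Euler equation for continuously differentiable densities $\varphi$ with $\int z|\varphi'(z)|dz<\infty$. General envelope theorems for nonconcave programs (Cotter and Park, 2006; Clausen and Strub, 2020) apply to choices already known to be interior.

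This paper determines how far these two conclusions of NRS extend. They hold in every economy exactly when the shock has no atom below the top of its support and has a density that is $O(1/z)$ near zero. Smoothness plays no role, and away from zero the distribution may even be singular. On the other hand, a fair coin and an S-shaped technology can make zero consumption optimal.

Nor is the Ramsey–Euler equation a consequence of interiority. For any admissible utility function and discount factor, we construct a smooth technology and a smooth, nearly lognormal density for which optimal policies are interior step functions. At every positive income, the right side of the equation is at most a prescribed fraction of the left side.

The main tool for sufficiency is an inequality between a Lyapunov exponent and a mutual information (Lemma 5.2). Inequalities of this type are known in control under communication constraints (Yüksel, 2016). The version proved here allows singular distributions. Its proof borrows the idea, prominent in Hochman (2014), that a measure almost unchanged by small translations looks uniform at suitable scales.

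Two restrictions should be kept in mind. Utility is bounded throughout, and for shocks without a density our sufficiency proof requires a strictly positive marginal product.

Section 2 sets out the model, Section 3 states the characterization, and Section 4 presents the counterexamples. Proofs occupy Section 5 and the appendix.

## 2 Outline of the Model

Income $y_t\in\mathbb R_+:=[0,\infty)$ is divided between consumption and investment $k_t$, and $y_{t+1}=f(k_t)\varepsilon_t$. The shocks are independent copies of a random variable $\varepsilon$ with values in $(0,\infty)$ and $\mathbb E\varepsilon=1$. Its distribution is otherwise arbitrary. The agent maximizes $\mathbb E\sum_t\varrho^tu(y_t-k_t)$, where $\varrho\in(0,1)$.

**Assumption 2.1** *The utility function $u$ is continuous, bounded, strictly increasing and strictly concave on $\mathbb R_+$, and $C^1$ on $(0,\infty)$. Also, $u(0)=0$ and $u'(0+)=\infty$.*

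**Assumption 2.2** *The technology $f$ is continuous on $\mathbb R_+$, and $C^1$ with $f'>0$ on $(0,\infty)$. Also, $f(0)=0$, $f'(\infty)=0$, and $f'(0+)$ exists in $(1,\infty]$.*

These are the assumptions of NRS, with continuity at zero made explicit and strict monotonicity of $f$ strengthened to $f'>0$. An *economy* is a collection $(u,f,\varepsilon,\varrho)$ satisfying them.

By standard arguments (Stokey et al., 1989), the value function $V$ is the unique bounded Borel solution of

$$V(y)=\max_{0\le k\le y}\{u(y-k)+w(k)\},\qquad w(k):=\varrho W(f(k)),\quad W(s):=\mathbb EV(s\varepsilon).\tag{1}$$

It is continuous and strictly increasing, with $V(0)=0$ and $V\le M:=\sup u/(1-\varrho)$. The set $\Sigma(y)$ of maximizers is upper hemicontinuous in $y$.

An *optimal policy* is a Borel selection $\pi$ from $\Sigma$, and we write $c(y):=y-\pi(y)$. Every such policy is nondecreasing (NRS, Lemma 3.2, whose proof does not involve the shock distribution). It is *interior* if $0<\pi(y)<y$ for all $y>0$. The Ramsey–Euler equation is

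$$u'(c(y))=\varrho f'(\pi(y))\,\mathbb E\big[\varepsilon\,u'\big(c(f(\pi(y))\varepsilon)\big)\big].\tag{2}$$

## 3 Optimization

Consider two conditions on the shock and one on technology.

**(A)** If $\mathbf P\{\varepsilon=z\}>0$, then $\mathbf P\{\varepsilon>z\}=0$.

**(B)** On some interval $(0,r]$, the distribution of $\varepsilon$ has a density $\varphi$ with $z\varphi(z)$ bounded.

**(E)** The elasticity $kf'(k)/f(k)$ has a limit in $(0,1]$ as $k\to0$.

The shocks of NRS satisfy (A) and (B), because for them $z\varphi(z)$ has an integrable derivative. So does a deterministic shock, and so does any atomless shock bounded away from zero. Condition (E) holds if $f'(0+)<\infty$, or if $f$ is Cobb–Douglas near zero.

**Proposition 3.1** *Let an economy satisfy (A), and at least one of (B) and (E). Then $V$ is locally Lipschitz on $(0,\infty)$. Every optimal policy is interior, is strictly increasing, and satisfies (2) for all $y>0$.*

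*Remark.* If $\varepsilon$ has a density, the proof also works for strictly increasing $f$ whose derivative sometimes vanishes. It therefore covers all economies of NRS.

The conditions on the shock cannot be weakened.

**Theorem 3.1** *Fix $\varrho\in(0,1)$ and the distribution of $\varepsilon$. The following are equivalent.*

1. *Conditions (A) and (B) hold.*
2. *For all $u$ and $f$ satisfying Assumptions 2.1–2.2, every optimal policy is interior.*
3. *For all such $u$ and $f$, every optimal policy is interior and satisfies (2) for all $y>0$.*

*If Statements 2 and 3 are restricted to technologies satisfying (E), each is equivalent to (A) alone.*

PROOF. Combine Proposition 3.1 with Propositions 4.1 and 4.2 below. ∎

## 4 Counterexamples

### 4.1 Zero consumption

**Proposition 4.1** *If (A) fails, then for each $\varrho\in(0,1)$ there are $u$ and $f$ satisfying Assumptions 2.1–2.2, with $f'(0+)<\infty$, such that $\Sigma(y^*)=\{y^*\}$ for some $y^*>0$.*

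In this economy, an agent who invests all of $y^*$ returns to $y^*$ when the atom is drawn, and can escape to high income when the draw is better. Any shortfall is multiplied at each return. The value function therefore has a cusp steep enough to outweigh infinite marginal utility.

**Example 4.1** Fix $\varrho$, and let $z_0:=(\varrho/64)^2$ and $N\ge64/\varrho^2$. Let $\varepsilon$ equal $z_0$ or $2-z_0$ with equal probability. Take

$$u(c)=\sqrt c\quad(c\le1),\qquad u(c)=\tfrac32-\tfrac1{2c}\quad(c\ge1).\tag{3}$$

On $[0,z_0]$ set $f(k)=\frac12(k/z_0)+\frac12(k/z_0)^N$, and continue $f$ concavely, subject to Assumption 2.2. This technology is S-shaped, and at income $z_0$ the only optimal consumption is zero.

*Remark.* In Proposition 4.1, $f'(0+)$ can be any number above one. Thus, with bounded utility, compact support and certain growth of small stocks do not by themselves imply interiority.

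**Proposition 4.2** *If (B) fails, then for each $\varrho\in(0,1)$ there are $u$ and $f$ satisfying Assumptions 2.1–2.2 such that $\Sigma(y^*)=\{y^*\}$ for some $y^*>0$.*

### 4.2 Failure of the Ramsey–Euler equation at every income

The next result shows that an arbitrarily small relaxation of (B) can destroy (2) altogether, even when consumption is always positive.

**Theorem 4.1** *Let $u$ satisfy Assumption 2.1, let $\varrho,\theta\in(0,1)$, and let $\lambda(z)\to\infty$ as $z\to0$. There are a technology $f\in C^\infty(0,\infty)$ satisfying Assumption 2.2 and a strictly positive density $\varphi\in C^\infty(0,\infty)$ with mean one, such that:*

1. *$\varphi$ is within $\theta$ of a lognormal density in total variation, has finite moments of all real orders, and satisfies $z\varphi(z)\le\lambda(z)$ for small $z$.*
2. *Every optimal policy is interior and takes finitely many values on each compact subset of $(0,\infty)$.*
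3. *For every optimal policy and every $y>0$, the right side of (2) is at most $\theta u'(c(y))$.*

In the construction, $V$ rises very steeply across a sequence of low incomes. A slight cut in investment exposes the agent to rare shocks that carry income across one of these rises. The expected marginal utility in (2) does not register this risk. By Proposition 3.1, any such example must violate (E) as well as (B).

## 5 Proofs

Let $\mu$ be the distribution of $\ln\varepsilon$, and put

$$h(x):=V(e^x),\qquad H(\sigma):=W(e^\sigma)=\int h(\sigma+t)\mu(dt),\qquad F(x):=\ln f(e^x).$$

Relative entropy is denoted by $D(\cdot\|\cdot)$ and mutual information by $I(\cdot\,;\cdot)$. We use three standard facts.

* $D$ is jointly convex and weakly lower semicontinuous, and satisfies the chain rule. Sublevel sets of $D(\cdot\|\mu)$ are tight (Dupuis and Ellis, 1997). Consequently $I$ is weakly lower semicontinuous and satisfies the data processing inequality.
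* An invariant probability of a Markov kernel on a Polish space is a mixture of ergodic invariant probabilities (Kifer, 1986).
* If $\nu$ is a finite Borel measure on $\mathbb R$ and $q\in L_1(\nu)$, then $\int_{B(x,r)}|q-q(x)|d\nu=o(\nu(B(x,r)))$ as $r\to0$, for $\nu$-almost every $x$ (Mattila, 1995). Here $B(x,r):=[x-r,x+r]$.

### 5.1 Sufficiency

**Lemma 5.1** *In any economy $w\le V\le w+u$, and every optimal policy has $\pi(y)>0$ for $y>0$. Moreover,*

$$V(y+t)-V(y)\ge u(c(y)+t)-u(c(y)),\qquad t\ge-c(y),\tag{4}$$

$$W(s')-W(s)\ge(s'-s)\,\mathbb E[\varepsilon u'(2\varepsilon)],\qquad 0\le s\le s'\le2.\tag{5}$$

*There is a $Y<\infty$ such that optimal consumption is at least $2$ whenever $y\ge Y$.*

PROOF. The bounds on $V$ follow from (1). Holding investment fixed gives (4). Hence $V-u$ is nondecreasing, which gives (5). For small $k$ we have $w(k)\ge\varrho\mathbb Eu(k\varepsilon)$, so $w(k)/k\to\infty$ as $k\to0$, and zero investment is not optimal.

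Finally, if $c(y)<2$ and $k=\pi(y)\ge1$, then $w(k)-w(k-1)\ge u(3)-u(2)$. This is impossible for large $k$, as $w$ is bounded and monotone. ∎

The following lemma is proved in the appendix.

**Lemma 5.2** *Let $F\in C^1(\mathbb R)$ with $1/L\le F'\le L$. Let $X$ and $T$ be real random variables such that $X':=F(X)+T$ has the same distribution $m$ as $X$. Suppose that $m(G)\in\{0,1\}$ for every Borel set $G$ with $\mathbb 1_G(X)=\mathbb 1_G(X')$ almost surely. If $T$ is not concentrated on a countable set, then*

$$\mathbb E\ln F'(X)\le I(X;T).$$

PROOF. [Proof of Proposition 3.1] Let $Z:=\{x\in\mathbb R:e^x\in\Sigma(e^x)\}$ be the set of log incomes at which zero consumption is optimal. It is closed and bounded above by $\ln Y$. By (4), $h$ has infinite right derivative on $Z$. Near any other point consumption is bounded away from zero, so $h$ is Lipschitz there, again by (4).

We treat the two hypotheses together, using the following conventions.

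* If (E) holds, put $x_*:=-\infty$ and $R:=\infty$. Extend $F$ and $F'$ continuously to $-\infty$, so that $F(-\infty)=-\infty$ and $F'(-\infty)\in(0,1]$. Let $K:=Z\cup\{-\infty\}$.
* Otherwise $f'(0+)=\infty$ and (B) holds. Choose $R$ so that $\mu$ has a bounded density on $(-\infty,-R]$. Let $x_*$ satisfy $F(x_*)-R>x_*$, as all sufficiently negative numbers do. Let $K:=Z\cap[x_*,\infty)$.

In both cases $K$ is compact in $[-\infty,\infty)$. Our main claim is that

$$\omega(\delta):=\sup_{x\in\mathbb R,\ x\ge x_*}\frac{h(x)-h(x-\delta)}{1+e^x}=O(\delta)\qquad(\delta\downarrow0).\tag{6}$$

Suppose instead that $\delta_i\to0$ and $\omega(\delta_i)/\delta_i\to\infty$.

*Step 1: large increments propagate along $K$.* For $x\ge\ln Y$, Lemma 5.1 gives $h(x)-h(x-\delta)\le\max\{u'(1),M\}e^x\delta$. Near maximizers in the definition of $\omega(\delta_i)$ therefore lie below $\ln Y$. After passing to a subsequence, they converge to some $x_0\in[x_*,\ln Y]$. Define the upper semicontinuous function

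$$\psi(x,a):=\limsup_{i\to\infty,\ x'\to x,\ a'\to a}\frac{h(x')-h(x'-a'\delta_i)}{\omega(\delta_i)},\qquad x\ge x_*,\ a\ge0.$$

Then $\psi(x_0,1)\ge1$, and $\psi(x,a)=0$ for $x\notin K$. Covering an interval by intervals of length $\delta_i$ shows that

$$\psi(x,a)\le(1+a)(1+e^x)\qquad\text{if }x>x_*\text{ or }x_*=-\infty.\tag{7}$$

We claim that for $x\in K$,

$$\psi(x,a)\le\varrho\int_{t>-R}\psi\big(F(x)+t,\,aF'(x)\big)\mu(dt).\tag{8}$$

Take $x_i\to x$ and $a_i\to a$ realizing the upper limit along a subsequence, and let $\kappa_i:=\ln\pi(e^{x_i})$. If consumption stays bounded away from zero along a further subsequence, then $\psi(x,a)=0$ by (4). We may thus assume $\kappa_i\to x$.

Scale both consumption and investment by $e^{-a_i\delta_i}$. Concavity of $u$ gives

$$h(x_i)-h(x_i-a_i\delta_i)\le Ma_i\delta_i+\varrho\int\big[h(F(\kappa_i)+t)-h(F(\kappa_i)+t-a_i'\delta_i)\big]\mu(dt),$$

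where $a_i':=[F(\kappa_i)-F(\kappa_i-a_i\delta_i)]/\delta_i\to aF'(x)$. The integral over $t\le-R$ is $O(\delta_i)$, because the density is bounded there and $\int[h(t)-h(t-d)]dt\le Md$. For $t>-R$ and large $i$, the integrand divided by $\omega(\delta_i)$ is at most a constant times $1+e^t$, which is $\mu$-integrable. The reverse Fatou lemma yields (8).

Let $X_0=x_0$ and $X_{j+1}=F(X_j)+\xi_j$, where the $\xi_j$ are independent with distribution $\mu$. Put

$$\Lambda_n:=\mathbb 1\{X_0,\dots,X_n\in K\}\prod_{j<n}\varrho F'(X_j).$$

Iterating (8) and then applying (7), we obtain

$$1\le(1+Y)(\varrho^n+\mathbb E\Lambda_n),\qquad n\ge1.\tag{9}$$

If $\mu$ has a density this is already a contradiction. Indeed, $Z$ is Lebesgue null, so $\mathbb E\Lambda_n=0$ when $x_0$ is finite, while $\Lambda_n\le\varrho^n$ when $x_0=-\infty$. Steps 2 and 3, which use $f'>0$, are needed only for other shocks.

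*Step 2: a stationary process on $K$.* We use a change of measure in the manner of Donsker and Varadhan (1975). By (9), $\mathbb E\Lambda_n$ is bounded away from zero for large $n$. Let $Q_n$ have density $\Lambda_n/\mathbb E\Lambda_n$ with respect to $\mu^{\otimes n}$. Let $P_n$ be the average over $j<n$ of the distributions of $(X_j,\xi_j)$ under $Q_n$, and let $m_n$ be its first marginal. By the chain rule and convexity,

$$D(P_n\|m_n\otimes\mu)\le\frac1nD(Q_n\|\mu^{\otimes n})=\int\ln(\varrho F')\,dm_n-\frac1n\ln\mathbb E\Lambda_n.$$

The right side is bounded above, so $(P_n)$ is tight. Let $P(dx,dt)=m(dx)P_x(dt)$ be a weak limit point. Since $\ln F'$ is continuous on $K$,

$$\int\big[\ln(\varrho F'(x))-D(P_x\|\mu)\big]m(dx)\ge0.\tag{10}$$

The image of $P_n$ under $(x,t)\mapsto F(x)+t$ is within $2/n$ of $m_n$ in total variation. Hence $m$ is invariant for the kernel that moves $x$ to $F(x)+t$ with $t\sim P_x$. The integrand in (10) is bounded above on $K$, so some ergodic component carried by $K$ also satisfies (10). Replace $m$ by this component.

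The set $\{-\infty\}$ and its complement are invariant, and the integrand is negative at $-\infty$. Thus $m$ is carried by $Z$.

*Step 3: the contradiction.* Let $(X,T)$ have distribution $P=m(dx)P_x(dt)$. By (10),

$$I(X;T)\le D(P\|m\otimes\mu)<\mathbb E\ln F'(X).$$

On $[x_*,\ln Y]$ the derivative $F'$ is bounded above and away from zero. Continuing $F$ affinely outside this interval, we can apply Lemma 5.2. It follows that $T$ is concentrated on a countable set. Its distribution is absolutely continuous with respect to $\mu$, so by (A) we have $T=\ln\bar z$ almost surely, where $\varepsilon\le\bar z$ almost surely.

The map $\Phi:=F+\ln\bar z$ is increasing. For each rational $q$, the events $\{X\le q\}$ and $\{\Phi(X)\le q\}$ are therefore nested, and they have equal probability. Hence $\Phi(X)=X$ almost surely. So some $y>0$ has $y\in\Sigma(y)$ and $f(y)\bar z=y$. But then

$$0<V(y)=\varrho\,\mathbb EV(f(y)\varepsilon)\le\varrho V(y).$$

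This contradiction proves (6). As $x_*$ can be arbitrarily negative, $h$ is locally Lipschitz on $\mathbb R$. Thus $Z$ is empty and optimal policies are interior.

*Step 4: the Ramsey–Euler equation.* Let $d(x):=e^xu'(c(e^x))$. By (4), at every $x$,

$$\limsup_{\delta\downarrow0}\frac{h(x)-h(x-\delta)}\delta\le d(x)\le\liminf_{\delta\downarrow0}\frac{h(x+\delta)-h(x)}\delta.$$

In particular $d=h'$ almost everywhere, and $h'\in L_1(\mathbb R)$. Fix $y>0$, and put $k:=\pi(y)$, $\sigma:=\ln f(k)$ and $J:=\int d(\sigma+t)\mu(dt)$. The number $J$ is finite, by (6) and the bound on the density below $-R$.

By Fatou's lemma, the lower right derivative of $H$ at $\sigma$ is at least $J$. Its upper left derivative is at most $J$. For the integral over $t>-R$, this follows from the reverse Fatou lemma and (6), with $x_*\le\sigma-R$. For $t\le-R$ it follows because the density is bounded and the difference quotients of $h$ converge to $h'$ in $L_1(\mathbb R)$.

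Comparing $k$ with slightly larger and slightly smaller investments now gives

$$u'(c(y))\ge\varrho Jf'(k)/f(k)\ge u'(c(y)),$$

which is (2). Finally, if $\pi(y)=\pi(y')$ for $y,y'>0$, then (2) gives $c(y)=c(y')$, and so $y=y'$. ∎

### 5.2 Zero consumption

Given $y^*$, write $\Delta(t):=w(y^*)-w(y^*-t)$. Then $\Sigma(y^*)=\{y^*\}$ precisely when $\Delta(t)>u(t)$ for all $t\in(0,y^*]$.

**Lemma 5.3** *Let $u$ be given by (3), let $p:=\mathbf P\{\varepsilon=z_0\}>0$, and let $y^*\in(0,1]$ satisfy $z_0f(y^*)=y^*$. Suppose that for each $t\in(0,y^*]$, either*

$$\text{(i) }\ y^*-z_0f(y^*-t)\ge\frac{4t}{(\varrho p)^2}\qquad\text{or}\qquad\text{(ii) }\ \Delta(t)\ge2\sqrt{y^*}.$$

*Then $\Sigma(y^*)=\{y^*\}$.*

PROOF. Let $\gamma:=\max_{0\le t\le y^*}\{\sqrt t-V(y^*)+V(y^*-t)\}\ge0$. In case (i),

$$\Delta(t)\ge\varrho p\,[V(y^*)-V(z_0f(y^*-t))]\ge2\sqrt t-\varrho p\gamma.$$

The same final bound holds in case (ii). Therefore

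$$V(y^*)-V(y^*-t)\ge\min_{0\le c\le y^*-t}\{\Delta(t+c)-\sqrt c\}\ge\sqrt t-\varrho p\gamma.$$

Hence $\gamma\le\varrho p\gamma$. It follows that $\gamma=0$ and $\Delta(t)\ge2\sqrt t>u(t)$. ∎

PROOF. [Proof of Proposition 4.1] Let $z_0$ be an atom of mass $p$, and choose $z_1>z_0$ with $p_1:=\mathbf P\{\varepsilon\ge z_1\}>0$. Take $u$ from (3), and set $N:=4/(\varrho p)^2$. For small $y^*,\eta>0$, let $t_0:=y^*(1-\eta z_0)/N\le y^*/4$ and define

$$f(y^*-t):=(y^*-Nt)/z_0,\qquad0\le t\le t_0.$$

Thus $f(y^*-t_0)=\eta y^*$. Extend $f$ so that Assumption 2.2 holds, $f'(0+)$ is any given number above one, and $f(y^*z_1/z_0)=1$. Condition (i) holds for $t\le t_0$.

For larger $t$, note first that

$$w(y^*)\ge\varrho p_1V(y^*z_1/z_0)\ge\varrho^2p_1\mathbb Eu(\varepsilon).$$

Let $w_0:=w(y^*-t_0)$. By Markov's inequality and Lemma 5.1,

$$w_0\le W(\eta y^*)\le V(y^*/2)+2\eta M\le\sqrt{y^*}+\varrho W(\eta y^*)+2\eta M.$$

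Hence $w_0\le(\sqrt{y^*}+2\eta M)/(1-\varrho)$. If $y^*$ and $\eta$ are small enough, (ii) holds for all $t>t_0$, and Lemma 5.3 applies. ∎

PROOF. [Verification of Example 4.1] Take $y^*=z_0$ and $\tau:=t/z_0$. If $N\tau\le1$, then $1-f(y^*-t)\ge N\tau/4$, which gives (i). Otherwise $f(y^*-t)\le3/4$. Writing $z_1:=2-z_0$, we then get (ii) from

$$\Delta(t)\ge\tfrac\varrho2[u(z_1)-u(3z_1/4)]\ge\varrho/32=2\sqrt{z_0}.\qquad∎$$

PROOF. [Proof of Proposition 4.2] Since (B) fails, for each $n$ there are intervals $[a,b)$ arbitrarily far to the left with $\mu[a,b)>3^n(b-a)$. The lower semicontinuous function $x\mapsto\mu[a,x)-3^nx$ attains its minimum over $[a,b]$ at a point other than $b$. Choosing such points, we obtain $x_n\to-\infty$ and $1>\delta_n\downarrow0$ with

$$\mu[x_n,x_n+t)\ge3^nt,\qquad0<t\le\delta_n.\tag{11}$$

Let $y_n:=e^{x_n}$ and $b_0:=\mathbb E[\varepsilon e^{-2\varepsilon}]$. We can require $x_{n+1}<x_n-1$ and $2\sqrt{y_n}\le\varrho b_02^{-n-1}$. Put $a_i:=4^{-i}\delta_{i+1}$ and

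$$u(c):=1-e^{-c}+\sum_{i\ge1}a_i(1-e^{-c/a_i}).$$

This function satisfies Assumption 2.1, and $u'(c)\ge e^{-c}$. From $u(c)\le c+\sum_i\min\{c,a_i\}$ we get

$$u(c)\le2\sqrt c\quad(c\le1),\qquad u(c)\le(n+1)c\quad(c\ge\delta_{n+1}).\tag{12}$$

Choose $y^*\le1/16$ with $u(y^*)<\varrho b_0/2$. Then choose $n_0\ge3$ such that $y_{n_0}<y^*/2$ and $\varrho^2b_0(3/2)^n>4(n+1)$ for $n\ge n_0$. Let $t_0:=\min\{\delta_{n_0},y^*/4\}$. Let $\chi_n$ be a smooth nondecreasing function equal to $0$ below $y_ne^{-\delta_{n+1}/2}$ and to $1$ above $y_n$. Define

$$f(k):=\sqrt k+\sum_{n\ge n_0}2^{-n}\chi_n(k)\quad(k\le y^*/2),\qquad f(y^*-t):=2^{-t/t_0}\quad(0\le t\le t_0).$$

As $f(y^*/2)<1/2$, we can extend $f$ so that Assumption 2.2 holds and $f<2$.

For $n\ge n_0$, Lemma 5.1 and (12) give

$$h(x_n)-h(x_n-\delta_{n+1}/2)\ge\varrho b_02^{-n}-u(y_n)\ge\varrho b_02^{-n-1}.$$

Let $0<t\le t_0$, so that $t\in[\delta_{n+1},\delta_n]$ for some $n\ge n_0$. Integrate $h(x)-h(x-t)$ over $x\in[x_n,x_n+t/2)$. Using $f(y^*-t)\le e^{-t}$, (11) and (12), we find

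$$\Delta(t)\ge\varrho[H(0)-H(-t)]\ge\tfrac14\varrho^2b_0(3/2)^nt>u(t).$$

For $t>t_0$, (5) gives $\Delta(t)\ge\varrho b_0/2>u(y^*)\ge u(t)$. ∎

### 5.3 Failure of the Ramsey–Euler equation

PROOF. [Proof of Theorem 4.1] We first restrict investment to a grid, and choose the shock so that $W$ has a kink at each attainable level of expected output. We then fill in the technology without changing the value function.

*Step 1: constants and the grid.* Let $\varepsilon^\circ$ be lognormal with mean one and log-variance one. Put $b_0:=\frac12\mathbb E[\varepsilon^\circ u'(4\varepsilon^\circ)]$. Choose $d_n\in(0,\theta12^{-n}]$ with $2d_n/u(2d_n)\le6^{-n}$, and let

$$Q(\delta):=\delta+\sum_{n\ge1}3^n\min\{\delta,2d_n\}.$$

The function $Q$ is concave. Since $t/u(t)$ is increasing, the $n$th summand divided by $u(\delta)$ is at most $2^{-n}$. Dominated convergence gives $Q(\delta)=o(u(\delta))$ as $\delta\to0$.

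Let $f_b(k):=\sqrt k/(1+\sqrt k)$. Choose $y_n=e^{x_n}$, $n\ge1$, so small that $x_1\le0$, $x_{n+1}\le x_n-n-5$, $\lambda\ge4^n$ on $(0,e^{n+1}y_n]$, and

$$u(y_n)\le\varrho b_02^{-n-1},\qquad u(y_n)+MQ(2^n\sqrt{y_n})\le6^{-n-1},\tag{13}$$

$$u'\big(y_n+(u')^{-1}(\varrho b_0f_b'(y_n))\big)\ge7^n.\tag{14}$$

Next take a decreasing sequence $0<\delta_n\le\min\{d_n,y_n^n\}$, and put $\tau_n:=\delta_{3n}/2$. Define

$$f_0:=f_b+\sum_{n\ge1}2^{-n}\chi_n,$$

where $\chi_n$ is $0$ below $y_ne^{-\tau_n}$, is $1$ above $y_n$, and is linear in between. Then $f_0<2$, $f_0(0+)=0$, and $f_0$ is locally Lipschitz on $(0,\infty)$.

Choose an increasing grid $(k_i)_{i\in\mathbb Z}$ that contains every $y_n$, tends to $0$ as $i\to-\infty$, and has unit spacing for large $i$. Write $s_i:=f_0(k_i)$ and $\sigma_i:=\ln s_i$. Because $Q$ is concave, $Q=o(u)$ and $f_0$ is bounded, the grid can be taken fine enough that

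$$MQ(\sigma_{i+1}-\sigma_i)<u(k_{i+1}-k_i)\qquad\text{for all }i.\tag{15}$$

Say that $i$ has *level* $l\ge0$ if $y_{l+1}\le k_i<y_l$, where $y_0:=\infty$. In that case $k_{i+1}\le y_l$ and $s_i\ge2^{-l}$, so $[\sigma_i,\sigma_{i+1}]\subset[-l,1]$.

*Step 2: the shock.* Assign a grid index $i(n)$ to each $n\ge1$ by applying a fixed bijection $\{0,1,\dots\}\to\mathbb Z$ to the exponent of $2$ in $n$. Each set $\{n:i(n)=i\}$ is infinite, and within it the successor of $n$ is at most $3n$. Call $n\ge2$ *active* if

$$\sigma_{i(n)}\ge-n\qquad\text{and}\qquad6^{n+1}\delta_n\le\sigma_{i(n)}-\sigma_{i(n)-1}.\tag{16}$$

For each $i$, all but finitely many $n$ with $i(n)=i$ are active.

For active $n$, put $a_n:=x_n-\sigma_{i(n)}$. Let $g_n$ be smooth, with $0\le g_n\le3^n$, vanishing outside $(a_n,a_n+2\delta_n)$ and equal to $3^n$ on $[a_n+\tau_n,a_n+\delta_n]$. The supports lie in the disjoint negative intervals $[x_n-1,x_n+n+1]$, and $p:=\sum_n\int g_n\le\theta/6$. Give $\ln\varepsilon$ the density

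$$g:=(1-p)g_0+\sum_{n\text{ active}}g_n,$$

where $g_0$ is the density of $\ln(\beta\varepsilon^\circ)$, and $\beta\in[1,2]$ is chosen to make $\mathbb E\varepsilon=1$.

Since $z\varphi(z)=g(\ln z)$, Part 1 follows. In particular, the negative moments are finite because $\delta_n\le y_n^n$. Note also that $\mathbb E[\varepsilon u'(2\varepsilon)]\ge b_0$, and that every interval of length $\delta$ has $\mu$-measure at most $Q(\delta)$.

*Step 3: the restricted problem.* Let $V$ be the bounded solution of the Bellman equation with technology $f_0$ and investment restricted to $\{0\}\cup\{k_i\}$. Define $W$, $h$ and $H$ from this $V$, and let $w_i:=\varrho W(s_i)$.

As before, $V-u$ is nondecreasing, so $W$ has slope at least $b_0$ on $[0,2]$. Also

$$V(y)\le u(y)+\varrho W(f_0(y)),\qquad V(k_i)\ge w_i.\tag{17}$$

The first inequality gives $V(0+)=0$. By Fubini's theorem, $H(\sigma+\delta)-H(\sigma)\le MQ(\delta)$. Thus (15) gives $0<w_{i+1}-w_i<u(k_{i+1}-k_i)$.

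There is consequently a unique income $\hat y_i>k_{i+1}$ at which $k_i$ and $k_{i+1}$ are equally good. Below it $k_i$ is strictly better, and above it $k_{i+1}$ is strictly better. Define a continuous function $\bar w$ by $\bar w(0):=0$ and

$$\bar w(k):=w_i+u(\hat y_i-k_i)-u(\hat y_i-k),\qquad k_i\le k\le k_{i+1}.$$

For such $k$ and $y\ge k$, concavity shows that $u(y-k)+\bar w(k)$ is at most the payoff from $k_i$ if $y\le\hat y_i$, and at most that from $k_{i+1}$ if $y\ge\hat y_i$. Hence

$$V(y)=\max_{0\le k\le y}\{u(y-k)+\bar w(k)\},\tag{18}$$

and $V$ is continuous.

On $[y_{n+1},y_ne^{-\tau_n}]$ the function $\ln f_0$ rises by at most $2^n\sqrt{y_n}$. From (13) and (17) we therefore have

$$h(x_n)-h(x_n-\tau_n)\ge\varrho b_02^{-n-1},\qquad h(x_n-\tau_n)-h(x_{n+1})\le6^{-n-1}.\tag{19}$$

*Step 4: kinks.* We claim that $W$ has left derivative $+\infty$ at each $s_i$. We also claim that if $i$ has level $l$, then

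$$W(s)-W(s_i)\le B_i(s-s_i)\quad\text{on }[s_i,s_{i+1}],\qquad B_i:=(3M+1)6^l.\tag{20}$$

By Fubini's theorem, $H$ is an indefinite integral of $\sigma\mapsto\int g(x-\sigma)\,dh(x)$.

Let $n$ be active with $i(n)=i$, and let $\sigma_i-\sigma\in[\delta_{3n},\delta_n]$. Then $g_n(x-\sigma)=3^n$ for all $x\in[x_n-\tau_n,x_n]$. By (19), $\int g(x-\sigma)dh(x)\ge\frac12\varrho b_0(3/2)^n$. For any $N$, the intervals $[\delta_{3n},\delta_n]$ belonging to such $n\ge N$ cover all sufficiently small positive numbers. This proves the first claim.

Now let $\sigma\in[\sigma_i,\sigma_{i+1}]$. The terms $g_n$ with $0\le n\le l$ contribute at most $M(1+3^l)$ to $\int g(x-\sigma)dh(x)$. For active $n>l$, we have $g_n(x-\sigma)\ne0$ only if

$$x-x_n\in\sigma-\sigma_{i(n)}+(0,2\delta_n)\subset[-n-1,n+2].$$

Such $x$ lie in $[x_{n+1},x_{n-1}-\tau_{n-1}]$. By (19), those outside $[x_n-\tau_n,x_n]$ contribute at most $2\cdot6^{-n}3^n$. The sum of these bounds over $n\ge2$ is $1$.

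Points of $[x_n-\tau_n,x_n]$ contribute only if $0<\sigma_{i(n)}-\sigma<3\delta_n$. By (16), this forces $i(n)=i+1$ and $\sigma-\sigma_i\ge\gamma/2$, where $\gamma:=\sigma_{i+1}-\sigma_i$. Integrated over the whole interval $[\sigma_i,\sigma_{i+1}]$, these contributions total at most $\sum2M3^n\delta_n\le M\gamma/6$, again by (16). As they vanish on the lower half of the interval, they add at most $M(\sigma-\sigma_i)$ to $H(\sigma)-H(\sigma_i)$.

Altogether, $H(\sigma)-H(\sigma_i)\le(3M+1)3^l(\sigma-\sigma_i)$. Since $s_i\ge2^{-l}$, (20) follows.

*Step 5: the technology.* Let $\bar f:=W^{-1}(\bar w/\varrho)$, so that $\bar f(k_i)=s_i$. On $[k_i,k_{i+1}]$ the slope of $\bar w$ lies between

$$q_i:=u'(\hat y_i-k_i)\qquad\text{and}\qquad\bar q_i:=u'(\hat y_i-k_{i+1}).$$

By Steps 3 and 4, $\bar f$ has three properties on this interval:

* it is Lipschitz with constant $L_i:=\bar q_i/(\varrho b_0)$;
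* it satisfies $\bar f(k)\ge s_i+q_i(k-k_i)/(\varrho B_i)$;
* its left derivative at $k_{i+1}$ is zero.

Put $\alpha_i:=\theta q_i/(\varrho B_i)<L_i$. Join $(k_i,s_i)$ to $(k_{i+1},s_{i+1})$ by three segments with slopes $\alpha_i$, $L_i$ and $\alpha_{i+1}$, as follows. The line of slope $\alpha_i$ from the left endpoint is strictly below $\bar f$ on $(k_i,k_{i+1}]$. A sufficiently short final segment of slope $\alpha_{i+1}$ is above this line, and is strictly below $\bar f$ except at $k_{i+1}$. From the left end of that segment, draw a line of slope $L_i$ backwards. It stays strictly below $\bar f$, so it meets the first line to the right of $k_i$.

Round off the two corners, keeping the graph below $\bar f$ and the slope between the adjacent slopes. With $f(0):=0$, this gives $f\in C^\infty(0,\infty)$ such that

$$f(k_i)=s_i,\qquad f'(k_i)=\alpha_i,\qquad f<\bar f\ \text{ on each }(k_i,k_{i+1}).$$

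On $[k_i,k_{i+1}]$ we have $\min\{\alpha_i,\alpha_{i+1}\}\le f'\le\max\{L_i,L_{i+1}\}$.

It remains to check the limits of $f'$. If $i$ has level $l\ge1$, then

$$\bar q_i\ge\frac{w_{i+1}-w_i}{k_{i+1}-k_i}\ge\varrho b_0f_b'(y_l).$$

By (14), $q_i\ge7^l$. Hence $\alpha_i\to\infty$ as $i\to-\infty$, and $f'(0+)=\infty$. As $i\to\infty$ we have $q_i\le w_{i+1}-w_i\to0$. So $\hat y_i-k_i\to\infty$, whence $\bar q_i\to0$ and $f'(\infty)=0$. Assumption 2.2 holds.

*Step 6: conclusion.* We have $\varrho W(f(k))\le\bar w(k)$, with equality exactly at $0$ and on the grid. By (18), $V$ solves (1) for the technology $f$, and so it is the value function of this economy. For $y>0$ all maximizers are grid points, zero being excluded by Lemma 5.1.

If $\pi(y)=k_i$, then $k_i<\hat y_{i-1}\le y\le\hat y_i$. Together with monotonicity of $\pi$, this proves Part 2. It also gives $u'(c(y))\ge q_i$. By (4), Fatou's lemma and (20),

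$$\mathbb E[\varepsilon u'(c(s_i\varepsilon))]\le\liminf_{s\downarrow s_i}\frac{W(s)-W(s_i)}{s-s_i}\le B_i.$$

The right side of (2) is therefore at most $\varrho\alpha_iB_i=\theta q_i\le\theta u'(c(y))$. ∎

## A Appendix

We prove Lemma 5.2. We may assume $I(X;T)<\infty$.

*Step 1: an information identity.* Let $U$ be uniform on $[-1,1]$ and independent of $(X,T)$. For $r>0$, the densities of $X+rU$ and $F(X)+rU$ are

$$p_r(y)=\frac{m(B(y,r))}{2r},\qquad\tilde p_r(y)=\frac{m(F^{-1}B(y,r))}{2r}.$$

Put $S_r:=\ln p_r(X+rU)-\ln\tilde p_r(F(X)+rU)$ and $C:=2L+1$. Since $F^{-1}B(F(X)+rU,r)\subset B(X+rU,Cr)$,

$$\mathbb Ee^{-S_r}\le\int\frac{m(B(y,Cr))}{2r}\,dy=C.$$

Exchanging the roles of $X$ and $F(X)$ gives $\mathbb Ee^{S_r}\le C$. The family $(S_r)$ is thus uniformly integrable.

Let $A_r$ be the logarithm of the conditional density of $F(X)+rU$ given $T$, evaluated at $F(X)+rU$. Translation by $T$ shows that $A_r$ is also the corresponding quantity for $X'+rU$. The variables

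$$\iota:=A_r-\ln\tilde p_r(F(X)+rU),\qquad\iota':=A_r-\ln p_r(X'+rU)$$

are log likelihood ratios, so their negative parts are integrable. Their means are $I(F(X)+rU;T)\le I(X;T)$ and $I(X'+rU;T)$, respectively. Moreover,

$$\iota-\iota'-S_r=\ln p_r(X'+rU)-\ln p_r(X+rU).$$

The right side is a difference of identically distributed variables, and its positive part is integrable. Such a difference has mean zero. To see this, truncate both variables at $\pm N$ and apply monotone convergence to the positive and negative parts of their difference. Hence

$$I(X'+rU;T)+\mathbb ES_r\le I(X;T).\tag{A.1}$$

Letting $r\to0$ and using lower semicontinuity, we obtain $I(X';T)\le I(X;T)+\ln C<\infty$.

Let $m_t$ be the distribution of $X$ given $T=t$, and let $m_t'$ be its image under $F+t$. Both mutual informations being finite, $m_t\ll m$ and $m_t'\ll m$ for all $t$ in a set $\mathcal T$ of full probability. By hypothesis, $\mathcal T$ is uncountable.

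*Step 2: flat points.* Given a sequence $r_n\to0$, call a point $x$ in the support of a probability measure $\nu$ *flat* if

$$\frac{\nu(x+r_n[a,b))}{\nu(x+r_n[-1,1))}\to\frac{b-a}2\qquad\text{for all }a<b.$$

It suffices to check rational $a$ and $b$, so the set $G(\nu)$ of flat points is Borel.

An increasing $C^1$ diffeomorphism carries the flat points of $\nu$ onto those of the image measure. Also, if $\nu'\ll\nu$, then $G(\nu')$ and $G(\nu)$ agree up to a $\nu'$-null set. This follows from the differentiation theorem stated in Section 5, because $d\nu'/d\nu$ is positive and finite $\nu'$-almost everywhere. Consequently, almost surely,

$$X\in G(m)\iff X\in G(m_T)\iff X'\in G(m_T')\iff X'\in G(m).$$

Therefore $m(G(m))\in\{0,1\}$, whatever the sequence $(r_n)$.

*Step 3: choice of scales.* The triples $(t,m_t,m_t')$, $t\in\mathcal T$, form an uncountable subset of the separable space $\mathbb R\times L_1(m)\times L_1(m)$. Some triple is not isolated. So there are $t\in\mathcal T$ and $t_n\to t$, with $t_n\ne t$, such that $m_{t_n}\to m_t$ and $m'_{t_n}\to m_t'$ in norm.

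Put $\nu:=m_t'$ and $d_n:=|t_n-t|$. The translate of $\nu$ by $t_n-t$ is the image of $m_t$ under $F+t_n$, which is within $\|m_t-m_{t_n}\|$ of $m'_{t_n}$. Hence

$$\eta_n:=\|\nu(\cdot+d_n)-\nu\|\to0.$$

Choose factorials $N_n\to\infty$ so slowly that $N_n\eta_n\to0$ and $r_n:=N_nd_n\to0$.

For any finite measure $\kappa$ and $r>0$, Fubini's theorem gives

$$\int\frac{\kappa(x+r[0,1))}{\nu(x+r[-1,1))}\,\nu(dx)\le\|\kappa\|,\tag{A.2}$$

because $x\in(y-r,y]$ implies $(y-r,y]\subset x+r[-1,1)$.

Fix integers $j$ and $l\ge1$. For large $n$ the number $jr_n/l$ is a multiple of $d_n$, so $\kappa:=|\nu(\cdot+jr_n/l)-\nu|$ has mass at most $|j|N_n\eta_n$. By (A.2),

$$\frac{\nu\big(x+r_n[\frac jl,\frac{j+1}l)\big)-\nu\big(x+r_n[0,\frac1l)\big)}{\nu(x+r_n[-1,1))}\to0\qquad\text{in }L_1(\nu).$$

Pass to a subsequence along which this convergence holds $\nu$-almost everywhere, for all $j$ and $l$. Summing over $-l\le j<l$ shows that each of these intervals has limiting relative mass $1/(2l)$. Thus $\nu(G(\nu))=1$. Since $\nu\ll m$, we have $m(G(m))>0$, and so $m(G(m))=1$ by Step 2.

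*Step 4: conclusion.* On the event $\{X\in G(m)\}$,

$$\frac{2r_np_{r_n}(X+r_nU)}{m(B(X,r_n))}\to1,\qquad\frac{2r_n\tilde p_{r_n}(F(X)+r_nU)}{m(B(X,r_n))}\to\frac1{F'(X)}.$$

Hence $S_{r_n}\to\ln F'(X)$ almost surely. Uniform integrability and (A.1) give $\mathbb E\ln F'(X)\le I(X;T)$. ∎
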